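# A sharp threshold on the number of particles per snapshot for learning mean-field gradient systems out of equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many particles must be seen at once in order to learn their interaction? We consider $N$ Brownian particles on the torus, with a $k$-body potential in a Sobolev ball, mean-field scaling, and an arbitrary unknown initial law. Each of $M$ independent copies is observed once in a fixed time window, through $n$ of its particles. For $n\ge 2k-1$, the self-test loss of Gao, Lang and Lu can be estimated without bias, and this yields a mean-square force error $O(M^{-1/2})$, uniformly in $N$ and in the initial law. We prove that $2k-1$ is optimal. For $n\le 2k-2$, no estimator with values in a large ball is consistent for all mean-field models, and for finite $N\ge2k$ the worst-case sample size is exponential in the radius of the ball. Yet $k$ particles identify the potential for every finite $N$. For general symmetric pair kernels in a fixed large ball, three particles recover the force kernel to fixed accuracy from $O(N^4)$ snapshots, while two particles need $e^{cN}$ snapshots in the worst case. Thus Henderson's uniqueness theorem for pair correlations extends to finite systems out of equilibrium, but becomes exponentially unstable.

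**Keywords:** inverse problem; self-test loss; gradient flow; correlation functions; metastability

**Mathematics Subject Classification (2020):** 35R30, 62G05, 82C22

## 1 Introduction

Most methods for learning interaction potentials assume that the whole configuration, or its density, is visible. Experiments often provide much less. A measurement may destroy the specimen and record only a few of its particles, or it may return only a low-order correlation function averaged over many specimens.

At equilibrium, Henderson's theorem says that the pair correlation determines the pair potential [5]. Out of equilibrium there are two obstacles. The equations for the correlation functions form the BBGKY hierarchy, which does not close at low order. Moreover, the initial law is an unknown function of all $N$ positions.

The self-test loss function of Gao, Lang and Lu [4] avoids both obstacles. For a $k$-body energy it is a polynomial of degree $2k-1$ in the density. It therefore depends only on the correlations of $2k-1$ particles, whatever the initial law. This order arises from squaring the force, so one might expect a better method to bring it down to the equilibrium value $k$. We show that it cannot be lowered at all.

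### 1.1 Problem settings and main results

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. Fix $k\ge2$, $\nu>0$ and an integer $s>kd/2+2$. Let $\mathcal H\subset C^2$ be the space of symmetric functions in $H^s(\Omega^k)$, and let $\mathcal W_B$ be its closed ball of radius $B$. For $W\in\mathcal W_B$, consider
$$
dX^i_t=-F^i_W(X_t)\,dt+\sqrt{2\nu}\,d\omega^i_t,\qquad F^i_W=\nabla_{x_i}H_W,\qquad H_W(x)=\binom{N-1}{k-1}^{-1}\sum_{|I|=k}W(x_I), \tag{1.1}
$$
where $\omega^1,\dots,\omega^N$ are independent Brownian motions. Thus $F^1_W(x)$ is the average of $\nabla_1W(x_1,x_J)$ over the $(k-1)$-subsets $J$ of $\{2,\dots,N\}$. The initial law $P_0$ is any exchangeable law. We write $P_t$ for the law of $X_t$ and $\rho^{(n)}_t$ for its $n$-particle marginal.

We also allow $N=\infty$. In that case $P_0$ is the law of a random probability measure $u_0$, which evolves by the Wasserstein gradient flow
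$$
\partial_tu=\nu\Delta u+\nabla\cdot(uF_W[u]),\qquad F_W[u](x)=\int\nabla_1W(x,y)\,u^{\otimes(k-1)}(dy), \tag{1.2}
$$
and $\rho^{(n)}_t=\mathbb E\,u_t^{\otimes n}$. For $k=2$ and $W(x,y)=V(x)+V(y)+\Phi(x-y)$, this is the mean-field equation of [4].

A *model* is a pair $(W,P_0)$. Both components are unknown, while $\nu$ and $N$ are known. The data are $M$ independent snapshots,
$$
Y_m\sim\rho^{(n)}_{t_m},\qquad 1\le m\le M,
$$
at times $t_m\in[0,T]$ chosen by the observer, possibly at random. In particular, each copy of the system is observed only once.

We measure errors by the quadratic form of the self-test loss,
$$
\|U\|_P^2=\frac1T\int_0^T\mathbb E|F^1_U(X_t)|^2\,dt ,
$$
where the integrand is $\mathbb E\int|F_U[u_t]|^2du_t$ if $N=\infty$. For finite $N$, Girsanov's theorem shows that $\frac{T}{4\nu}\|U-W\|_P^2$ is the relative entropy per particle of the true path law with respect to the one generated by $U$. The minimax risk is
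$$
\mathcal R_n(M,N)=\inf\ \sup_{W\in\mathcal W_B,\ P_0}\ \mathbb E\|\widehat W-W\|_P^2 .
$$
The infimum is over the observation times and all estimators $\widehat W$ with values in $\mathcal W_B$.

**Main results.** In this setting we prove the following.

- **$2k-1$ particles suffice.** For fixed $n\ge2k-1$, $B$ and $T$, we have $\sup_N\mathcal R_n(M,N)\asymp M^{-1/2}$, and the self-test estimator attains this rate (Theorem 2.2).
- **$2k-2$ particles do not.** For $n\le2k-2$ and large $B$, we have $\mathcal R_n(M,\infty)\ge c$ for all $M$. For finite $N\ge2k$, we have $\mathcal R_n(M,N)\ge c$ as long as $MNT\le e^{cB}$ (Theorem 4.1).
- **Identifiability has a lower threshold.** For finite $N$, the exact $n$-particle marginals determine $\nabla W$ in every model if and only if $n\ge k$ (Theorem 3.1).
- **The third particle gives an exponential gain in $N$.** Let $k=2$, and fix $T$ and a large $B$. Recovering $\nabla W$ to a small fixed accuracy in $L^1$ takes $O(N^4)$ snapshots of three particles, but $e^{cN}$ snapshots of two particles in the worst case (Theorems 2.2 and 5.1).

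The last statement concerns general symmetric kernels $W(x,y)$. For translation-invariant kernels $\Phi(x-y)$, we show that pair correlations can fail to determine $\Phi$ when $N=\infty$ (Proposition 4.5).

### 1.2 Related work

**Self-test and weak-form learning.** The loss function is that of [4], and its mean-field version goes back to [11]. Wei and Lu [19] use it for finite systems and prove error bounds for parametric estimators when all particles are visible. Inoue and Kalise [7] subsample pairs to reduce the cost of weak-form regression. Triples of particles appear in the coercivity condition of [12]. Our upper bound is an application of the self-test loss, and the main contribution lies in the lower bounds.

**The inverse Henderson problem.** Uniqueness at equilibrium is proved in [2, 3, 5], and equilibrium ill-posedness in function spaces is studied in [20]. For dynamics, [10] proves uniqueness of the external potential given the one-body density. To our knowledge, it was not known which order of correlations is needed to learn an interaction stably when the initial law is unknown.

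**Score matching and metastable samples.** At equilibrium the self-test loss reduces to score matching [6]. Its normal equations are then the generalized Yvon–Born–Green equations [13], which use three-body correlations to find pair forces. It is noted in [9] that score matching uses moments of about twice the degree of the energy. There, higher moments serve a computational purpose, whereas our obstruction is statistical. Learning discrete models from full metastable configurations is studied in [8].

**Mixtures.** Mixtures with $k$ components are identifiable from groups of $2k-1$ samples and not from fewer [16, 17]. We borrow the moment-matching device of that literature in Section 4. Here, however, $k$ is the order of the interaction, and the mixture $P_0$ is arbitrary and is not recovered. Proposition 4.5 parallels the roles of the power spectrum and the bispectrum in multi-reference alignment [14].

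Section 2 constructs the estimator, and Section 3 treats identifiability. Sections 4 and 5 prove the lower bounds, and Section 6 concludes. The longer proofs are in Appendix A.

**Notation.** Constants $c,C>0$ depend only on $k,d,s,\nu$ and on their subscripts. We write $\mathrm{TV}$ for total variation distance and $(a)_n=a(a-1)\cdots(a-n+1)$. A function on the circle $\mathbb T$, such as $\cos x$, is viewed as a function of the first coordinate of $x\in\Omega$.

## 2 Self-test loss functions from few particles

### 2.1 The loss function

Let $N\ge2k-1$. Two independent uniform $(k-1)$-subsets of $\{2,\dots,N\}$ share $r$ elements with probability
$$
p_r=\binom{k-1}{r}\binom{N-k}{k-1-r}\Big/\binom{N-1}{k-1}.
$$
For $N=\infty$, set $p_0=1$ and $p_r=0$ otherwise. Define
$$
G_U(x_1,\dots,x_{2k-1})=\sum_{r=0}^{k-1}p_r\,\nabla_1U(x_1,x_2,\dots,x_k)\cdot\nabla_1U(x_1,x_{k-r+1},\dots,x_{2k-1-r}),
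$$
and
$$
\mathcal E(U)=\frac1T\int_0^T\!\!\int\big[G_U-2\nu\Delta_1U\big]\,d\rho^{(2k-1)}_t\,dt+\frac{2}{kT}\int U\,d\big(\rho^{(k)}_T-\rho^{(k)}_0\big). \tag{2.1}
$$
This is the loss of [4, 19], written in terms of marginals.

**Proposition 2.1.** *For every model and every $U\in\mathcal H$, we have $\mathcal E(U)=\|U-W\|_P^2-\|W\|_P^2$.*

**Proof.** By exchangeability, $\int G_U\,d\rho_t^{(2k-1)}=\mathbb E|F^1_U|^2$ and $\frac1N\mathbb E H_U=\frac1k\int U\,d\rho^{(k)}_t$. Itô's formula for $H_U$ gives
$$
\frac1k\frac{d}{dt}\int U\,d\rho^{(k)}_t=-\mathbb E[F^1_U\cdot F^1_W]+\nu\int\Delta_1U\,d\rho^{(k)}_t .
$$
Integrate in time and complete the square. For $N=\infty$, differentiate $\frac1k\int U\,du_t^{\otimes k}$ along (1.2) instead. ∎

### 2.2 Error bounds

Take $\lfloor M/3\rfloor$ snapshots at independent uniform times, and the same number at each of the times $0$ and $T$. Replacing the three integrals in (2.1) by sample means gives an unbiased estimator $\widehat{\mathcal E}$ of $\mathcal E$. Let $\widehat W$ minimize $\widehat{\mathcal E}$ over $\mathcal W_B$. Since $\widehat{\mathcal E}$ involves finitely many bounded linear functionals of $U$, this is a finite-dimensional quadratic problem on a ball.

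**Theorem 2.2 ($2k-1$ particles suffice).** *Let $2k-1\le n\le N\le\infty$ and $M\ge3$.*

*(a) For every model, $\ \mathbb E\|\widehat W-W\|_P^2\le CB(B+1+T^{-1})\,M^{-1/2}$.*

*(b) If $N<\infty$, then for every model, $\ \mathbb E\|\nabla_1\widehat W-\nabla_1W\|_{L^1(\Omega^k)}\le C_{B,T}\,N^{k-1}M^{-1/4}$.*

*(c) The rate in (a) is optimal uniformly in $N$: $\ \sup_N\mathcal R_n(M,N)\ge c_{n,B}\,M^{-1/2}$.*

Part (b) uses a coercivity inequality that needs no assumption on the initial law.

**Lemma 2.3.** *If $k\le N<\infty$, then every model satisfies $\|\nabla_1U\|_{L^1(\Omega^k)}\le C_{B,T}N^{k-1}\|U\|_P$ for all $U\in\mathcal H$.*

The lemma and part (c) are proved in Appendix A.1.

**Proof of (a) and (b).** Point evaluations of $U$, $\nabla_1U$ and $\Delta_1U$ are uniformly bounded functionals on $\mathcal H$. Hence $\widehat{\mathcal E}(U)-\mathcal E(U)=\langle A,U\otimes U\rangle+\langle b,U\rangle$, where $A\in\mathcal H\otimes\mathcal H$ and $b\in\mathcal H$ are averages of $\lfloor M/3\rfloor$ independent centered vectors. Their summands have norms at most $C$ and $C(1+T^{-1})$, respectively. Therefore
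$$
\mathbb E\sup_{\mathcal W_B}|\widehat{\mathcal E}-\mathcal E|\le B^2\,\mathbb E\|A\|+B\,\mathbb E\|b\|\le CB(B+1+T^{-1})M^{-1/2}.
$$
By Proposition 2.1, $\|\widehat W-W\|_P^2=\mathcal E(\widehat W)-\mathcal E(W)\le2\sup_{\mathcal W_B}|\widehat{\mathcal E}-\mathcal E|$. This proves (a), and Lemma 2.3 then gives (b). ∎

## 3 Identifiability

For finite systems and exact data, Henderson's argument extends to arbitrary initial laws.

**Theorem 3.1.** *Let $k\le N<\infty$.*

*(a) If two models have the same $k$-particle marginals for $0<t<T$, then their potentials differ by a constant.*

*(b) For every $B>0$, there are two models with the same $(k-1)$-particle marginals at all times whose potentials do not differ by a constant.*

**Proof.** (a) The generator of (1.1) is self-adjoint in $L^2(\pi_W)$, where $\pi_W\propto e^{-H_W/\nu}dx$, and its kernel consists of the constants. For $t>0$, the law $P_t$ has a bounded density. By the spectral theorem, for bounded $f$ the function $t\mapsto\int f\,dP_t$ is analytic on $(0,\infty)$ and tends to $\int f\,d\pi_W$. Hence $\pi_W$ and $\pi_{W'}$ have the same $k$-particle marginal, and
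$$
\mathrm{KL}(\pi_W\|\pi_{W'})+\mathrm{KL}(\pi_{W'}\|\pi_W)=\frac1\nu\int(H_{W'}-H_W)\,d(\pi_W-\pi_{W'})=0 .
$$
So $H_{W-W'}$ is constant, and Lemma 2.3 shows that $W-W'$ is constant.

(b) For $\theta\in\mathbb R$ and a symmetric mean-zero $f\in C^s(\Omega^{k-1})$, put
$$
W=\theta\prod_{i\le k}\cos x_i+\sum_{I\subset\{1,\dots,k\},\,|I|=k-1}f(x_I).
$$
The $(k-1)$-particle density of $\pi_W$, minus one, is a smooth function of $(\theta,f)$ with values in the same space as $f$. Its derivative in $f$ at $(0,0)$ multiplies the Hoeffding component of order $r$ by $-c_N\binom{N-r}{k-1-r}\ne0$, for $1\le r\le k-1$. It is therefore invertible.

For small $\theta\neq0$, the implicit function theorem gives a small $f$ for which this marginal is uniform. The potential $W$ is not constant, because its component of order $k$ is nonzero. The stationary models $(W,\pi_W)$ and $(0,dx)$ prove the claim. ∎

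Part (a) continues the data analytically to $t=\infty$. The next two sections show that no stable procedure can replace this step when $n\le2k-2$.

## 4 Optimality of $2k-1$ particles

**Theorem 4.1.** *Let $n\le2k-2$. There are $B_0,c>0$ such that the following hold for all $B\ge B_0$ and $T>0$.*

*(a) $\mathcal R_n(M,\infty)\ge c$ for every $M$.*

*(b) If $2k\le N<\infty$ and $MNT\le e^{cB}$, then $\mathcal R_n(M,N)\ge c$.*

### 4.1 Three lemmas

The first lemma is Le Cam's two-point bound.

**Lemma 4.2.** *Suppose that two models satisfy*
$$
\|U-W\|_P^2+\|U-W'\|_{P'}^2\ge\gamma\qquad\text{for all }U\in\mathcal W_B. \tag{4.1}
$$
*Suppose also that their $n$-particle marginals are within $1/(2M)$ in total variation for all $t\le T$, or within $1/(2M)$ in relative entropy for all $t\le T$. Then $\mathcal R_n(M,N)\ge\gamma/4$.*

**Proof.** The two laws of the data are within $1/2$ in total variation, by subadditivity or by Pinsker's inequality. Integrating (4.1) against their minimum shows that the two risks add up to at least $\gamma/2$. ∎

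The second lemma shows that a $k$-body force cannot balance diffusion at $k+1$ collinear densities.

**Lemma 4.3.** *Let $g\in C^1(\Omega)$ satisfy $g\nabla g\not\equiv0$ on an open set $D$. Let $a_0,\dots,a_k$ be distinct numbers with $1+a_jg>0$ on $\Omega$. Then there is $\gamma>0$ such that*
$$
\sum_{j=0}^k\int_D\big|p(a_j,x)+\nabla\log(1+a_jg(x))\big|^2dx\ge\gamma
$$
*for every vector field $p(a,x)$ that is a polynomial in $a$ of degree at most $k-1$.*

**Proof.** The divided difference at $a_0,\dots,a_k$ annihilates $p$. It maps $a\nabla g/(1+ag)$ to $(-g)^{k-1}\nabla g/\prod_j(1+a_jg)$, which is nonzero in $L^2(D)$. Apply the Cauchy–Schwarz inequality. ∎

The third lemma controls metastable states. Write $\mathcal L=\nu\Delta-\nabla H_W\cdot\nabla$.

**Lemma 4.4.** *If $P_0=fe^{-H_W/\nu}dx$ with $f\in C^2$, then $\mathrm{TV}(P_t,P_0)\le t\int|\mathcal Lf|\,e^{-H_W/\nu}dx$.*

**Proof.** By reversibility, $P_t=(e^{t\mathcal L}f)e^{-H_W/\nu}dx$. Moreover $e^{t\mathcal L}f-f=\int_0^te^{r\mathcal L}\mathcal Lf\,dr$, and the semigroup is a contraction on $L^1(e^{-H_W/\nu}dx)$. ∎

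### 4.2 The mean-field equation

For $0\le j\le 2k-1$, set
$$
a_j=\frac{j}{4k},\qquad w_j=2^{2-2k}\binom{2k-1}{j}.
$$
The finite difference of order $2k-1$ annihilates polynomials of lower degree. Hence
$$
\sum_{j\text{ even}}w_j\,p(j)=\sum_{j\text{ odd}}w_j\,p(j)\qquad\text{if }\deg p\le2k-2, \tag{4.2}
$$
and both sides equal one for $p=1$.

We build one model for each parity class $\mathcal J$. Each class has $k$ elements. So, given a smooth $\psi$ with $|\psi|\le1$, there is a unique $q_a(x)$, polynomial in $a$ of degree at most $k-1$, such that
$$
q_{a_j}=-\nu\log(1+a_j\psi)\qquad\text{for }j\in\mathcal J. \tag{4.3}
$$

**Proof of Theorem 4.1(a).** Take $\psi=\cos x$, $u_a=1+a\psi$ and $\alpha(u)=2\int\psi\,du$, so that $\alpha(u_a)=a$. Define
$$
E(u)=\int q_{\alpha(u)}\,du-\int_0^{\alpha(u)}\!\!\int(\partial_aq_a)\,u_a\,dx\,da .
$$
This is a polynomial of degree at most $k$ in finitely many smooth linear statistics of $u$. So $E(u)=\frac1k\int W\,du^{\otimes k}$ for a smooth symmetric $W$, and $F_W[u]=\nabla\frac{\delta E}{\delta u}$. The first variation is
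$$
\frac{\delta E}{\delta u}=q_\alpha+2\psi\int\partial_aq_\alpha\,d(u-u_\alpha),\qquad \alpha=\alpha(u),
$$
which equals $q_a$ at $u=u_a$. By (4.3), each $u_{a_j}$ with $j\in\mathcal J$ is a steady state.

Let the initial density be $u_{a_j}$ with probability $w_j$, for $j\in\mathcal J$. Since $u_{a_j}^{\otimes n}$ is a polynomial in $j$ of degree at most $n$, (4.2) shows that the two models have the same $n$-particle marginals at all times. The left side of (4.1) equals
$$
\sum_{j=0}^{2k-1}w_j\int\big|F_U[u_{a_j}]+\nu\nabla\log u_{a_j}\big|^2u_{a_j}\,dx .
$$
Since $F_U[u_a]$ has degree at most $k-1$ in $a$, Lemmas 4.3 and 4.2 finish the proof. ∎

For pair interactions, the failure also occurs in translation-invariant systems.

**Proposition 4.5.** *Let $k=2$ and $N=\infty$. There is a one-parameter family of stationary models with the following properties.*

- *The potentials are $\Phi_a(x-y)$, with $\Phi_a$ smooth and even, and the initial laws are translation invariant.*
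- *The pair marginals all coincide, and the gradients $\nabla\Phi_a$ are pairwise distinct.*
- *The three-particle marginals determine $\nabla\Phi_a$ among translation-invariant kernels.*

**Proof.** Let
$$
p(z)=\sum_{l\in\mathbb Z}2^{-|l|}e^{ilz}=\frac1{1-e^{iz}/2}+\frac1{1-e^{-iz}/2}-1 .
$$
Then $\operatorname{Re}p\ge0$ on the strip $|\operatorname{Im}z|<\log2$. Let $u(z_1,\dots,z_d)=Z^{-1}\exp\sum_ip(z_i)$ be the corresponding probability density on $\Omega$. It satisfies $|u|\ge1/Z$ on the product of strips.

All powers of $p$ have nonnegative Fourier coefficients, and $\widehat{p^{r+1}}(l)\ge\binom{|l|+r}{r}2^{-|l|}$. Hence
$$
\hat u(l)\ge c_r(1+|l|)^r\,2^{-|l|_1}\qquad\text{for every }r\ge0\text{ and }l\in\mathbb Z^d .
$$
Choose $a_*<1$ with $(1-a_*)Z\le a_*/2$. For $a\in(a_*,1]$, put $u_a=1+a(u-1)$. The function $\log u_a-\log u=\log(a+(1-a)/u)$ is bounded and holomorphic on the product of strips. Thus $|\widehat{\log u_a}(l)|\le C2^{-|l|_1}$, and
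$$
\hat\Phi_a(l)=-\nu\,\frac{\widehat{\log u_a}(l)}{a\,\hat u(l)}\quad(l\ne0),\qquad\hat\Phi_a(0)=0,
$$
defines a smooth even function. The constant density and all translates of $u_a$ are steady states for $\Phi_a$.

Start from a uniformly random translate of $u_a$ with probability $(a_*/a)^2$, and from the constant density otherwise. The pair marginal is
$$
1+a_*^2\int(u-1)(x-z)\,(u-1)(y-z)\,dz,
$$
which does not depend on $a$. If $\nabla\Phi_a=\nabla\Phi_{a'}$ with $a\ne a'$, then $1,u_a,u_{a'}$ would be steady states of one potential, contrary to Lemma 4.3.

Finally, let $\Phi$ be the kernel of a model with the same three-particle marginals. The two models have the same loss function, so $\nabla(\Phi-\Phi_a)*u_a=0$ by Proposition 2.1. No Fourier coefficient of $u_a$ vanishes, so $\nabla\Phi=\nabla\Phi_a$. ∎

### 4.3 Finite systems

For finite $N$, the statistic $\alpha$ fluctuates and the cancellation in (4.2) is lost. We restore it by storing the index $j$ in the occupation numbers of two deep wells.

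**Proof of Theorem 4.1(b).** *The potentials.* Fix three disjoint closed arcs $I_0,I_1,I_2$, and open subarcs $I''_l\Subset I'_l\Subset\operatorname{int}I_l$. Fix smooth functions $\chi_l,V,\zeta$ with values in $[0,1]$ such that:

- $\chi_l$ is supported in the interior of $I_l$ and equals one on $I_l'$;
- $V=0$ on each $I''_l$, and $V=1$ outside $\bigcup_l I'_l$;
- $\zeta=1$ on $I_1$, and $\zeta=0$ on $I_0\cup I_2$.

In (4.3), take a nonzero mean-zero $\psi$ supported in $I''_0$. Let $\ell=\lfloor N/(2k)\rfloor\ge N/(4k)$. For $b>0$, define
$$
H(x)=b\sum_iV(x_i)+\sum_iq_{\alpha(x)}(x_i),\qquad\alpha(x)=\frac1{4k\ell}\sum_i\zeta(x_i).
$$
Expand the powers of $\alpha$ and group the terms by which indices coincide. Each group is the sum of a fixed smooth function over distinct $r$-tuples, with $r\le k$ and a coefficient at most $N^{1-r}$. Therefore $H=H_W$ with $\|W\|_{\mathcal H}\le C(1+b)$. Take $b=B/C-1$.

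*The initial laws.* Let $v_l$ be the probability density proportional to $\chi_le^{-bV/\nu}$. Its normalizing constant lies in $[c,1]$, and $v_0$ is constant on $I_0''$. Put $N_0=N-(2k-1)\ell\ge N/(2k)$. Draw independently

- $N_0$ particles from $v_0(1+a_j\psi)$,
- $j\ell$ particles from $v_1$,
- $(2k-1-j)\ell$ particles from $v_2$.

Let $\mu_j$ be their law after a uniformly random permutation, and set $P_0=\sum_{j\in\mathcal J}w_j\mu_j$.

Let $j\in\mathcal J$. On the support of $\mu_j$ we have $\alpha=a_j$. By (4.3), the law before permutation is $fe^{-H/\nu}dx$, where $f$ is a normalized product of cutoffs $\chi_l(x_i)$. Where a derivative of $\chi_l(x_i)$ is nonzero, we have $V(x_i)=1$ and $\nabla_{x_i}H=0$. Lemma 4.4 and convexity give
$$
\mathrm{TV}(P_t,P_0)\le CNt\,e^{-b/\nu}. \tag{4.4}
$$

*Matching the marginals.* Consider a box $I_{l_1}\times\dots\times I_{l_n}$ in which $I_l$ occurs $n_l$ times. There the $n$-particle density of $\mu_j$ is
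$$
\frac{(N_0)_{n_0}\,(j\ell)_{n_1}\,((2k-1-j)\ell)_{n_2}}{(N)_n}\ \prod_{i}v_{l_i}(x_i)\prod_{i:\,l_i=0}(1+a_j\psi(x_i)). \tag{4.5}
$$
This is a polynomial in $j$ of degree at most $n$. By (4.2), the two models have the same $n$-particle marginal at time zero.

*Separating the models.* Condition $\mu_j$ on $X^1=x\in I''_0$. The law of $(X^2,\dots,X^k)$ is given by (4.5) with $(n,N_0,N)$ replaced by $(k-1,N_0-1,N-1)$. Hence the conditional mean of $F_U^1$ is a polynomial in $j$ of degree at most $k-1$.

In the model whose class contains $j$, the true force on this particle is $-\nu\nabla\log(1+a_j\psi(x))$. The density of $X^1$ on $I_0''$ is at least $1/(4k)$. Jensen's inequality and Lemma 4.3 give
$$
\mathbb E_{P_0}|F^1_{U-W}|^2+\mathbb E_{P_0'}|F^1_{U-W'}|^2\ge\gamma ,
$$
with $\gamma>0$ independent of $N$, $B$ and $U$.

For $U\in\mathcal W_B$, passing from time zero to time $t\le T$ changes the left side by at most $CB^2NTe^{-b/\nu}$, by (4.4). If $MNT\le e^{b/(2\nu)}$ and $B$ is large, this is at most $\gamma/2$, and the two marginals remain within $1/(2M)$ in total variation. Lemma 4.2 applies. ∎

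## 5 Exponential instability of pair correlations

Theorem 4.1(b) uses a high barrier in the potential. For pair interactions we now keep the potential bounded, and use the free-energy barrier between two phases instead.

**Theorem 5.1.** *Let $k=2$. There are $B_0,c>0$ with the following property. For $B\ge B_0$ and finite $N\ge N_*(B)$, there are two models with potentials $W,W'\in\mathcal W_{B_0}$ such that*
$$
\|\nabla_1W-\nabla_1W'\|_{L^1}\ge c,\qquad \mathrm{TV}\big(\rho_t^{(2)},\rho_t'^{(2)}\big)\le t\,e^{-2cN}\quad\text{for all }t\ge0 .
$$
*If $MT\le e^{cN}$, then $\mathcal R_2(M,N)\ge c$, and every estimator of $\nabla_1W$ from two-particle snapshots has expected $L^1$ error at least $c/4$ in one of the two models.*

The proof changes the weights of two metastable phases and compensates by changing the potential. Matching only the mean-field limits would leave a discrepancy of order $1/N$, which polynomially many snapshots could detect. We therefore match the pair marginals exactly at finite $N$.

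### 5.1 Two metastable phases

After rescaling $W$ and $t$, we may take $\nu=1$. Our potentials depend only on the first coordinates, and the other coordinates are independent and uniform. So the construction takes place on $\mathbb T$.

Let $\mathsf H=H^s(\mathbb T)$, with mean-zero subspace $\mathsf H_0$. The Hilbert tensor product $\mathsf H\otimes\mathsf H$ is a Banach algebra that embeds in $H^s(\mathbb T^2)$. Let $\mathcal X$ be its subspace of symmetric kernels with total integral zero. Kernels act as integral operators, and $\langle\cdot,\cdot\rangle$ denotes the $L^2$ pairing.

Put $\varphi=\cos x$ and $\Lambda(\theta)=\log\int e^{\theta\varphi}$. There is $\theta>0$ with $\theta\Lambda''(\theta)<\Lambda'(\theta)$, since otherwise $\Lambda'$ would be unbounded. Set
$$
m=\Lambda'(\theta),\qquad\beta=\theta/m,\qquad W_0=-\beta\,\varphi\otimes\varphi,\qquad u^0_\pm=e^{\pm\theta\varphi-\Lambda(\theta)} .
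$$
For $W=W_0$, the densities $u_\pm^0$ solve
$$
u=e^{-Wu}\Big/\int e^{-Wu}, \tag{5.1}
$$
and $\beta\operatorname{Var}_{u^0_\pm}(\varphi)=\beta\Lambda''(\theta)<1$.

For a density $u$, let $\Gamma f=u(f-\langle f,u\rangle)$. The linearization of (5.1) in $u$ is $I+\Gamma W$, which is invertible at $(W_0,u^0_\pm)$. So (5.1) has smooth branches of solutions $u_\pm(W)\in\mathsf H$ near $W_0$. On each branch define
$$
K=(I+\Gamma W)^{-1}\Gamma,\qquad Q=K-\Gamma=-\Gamma W\Gamma+\Gamma WKW\Gamma .
$$
The kernels $Q_\pm(W)\in\mathsf H\otimes\mathsf H$ depend smoothly on $W$. The derivative of $u_\pm$ in the direction $U$ is $-K_\pm Uu_\pm$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. The two phases are the probability measures
$$
P^\pm_W\ \propto\ \chi\Big(\frac1N\sum_i\varphi(x_i)\mp m\Big)\,e^{-H_W}dx .
$$
Write $r_\pm$ and $\rho_\pm$ for their one- and two-particle densities.

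**Lemma 5.2.** *There are $\delta>0$ and a closed ball $\mathcal B\subset\mathcal X$ centered at $W_0$ such that the following hold as $N\to\infty$, uniformly in $W\in\mathcal B$.*

*(i) The density of $P_W^\pm$ with respect to $u_\pm^{\otimes N}$ is bounded in $L^p(u_\pm^{\otimes N})$, for some fixed $p>1$.*

*(ii) The system started from $P^\pm_W$ satisfies $\mathrm{TV}(P_t,P_0)\le Cte^{-c_1N}$, for some $c_1>0$.*

*(iii) $r_\pm\to u_\pm$ in $\mathsf H$, and $N(\rho_\pm-r_\pm\otimes r_\pm)\to Q_\pm$ in $\mathsf H\otimes\mathsf H$.*

The proof is in Appendix A.2.

### 5.2 Matching the pair marginals

For $w\in[\frac14,\frac34]$, let $r$ and $\rho$ be the one- and two-particle densities of $wP_W^++(1-w)P_W^-$, and let $S=\rho-r\otimes r$. By Lemma 5.2,
$$
S=w(1-w)(r_+-r_-)^{\otimes2}+N^{-1}\big(\bar Q+o(1)\big),\qquad\bar Q=wQ_++(1-w)Q_- . \tag{5.2}
$$
We separate the two scales with a Schur complement:
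$$
\Psi_N(W,w)=\Big(r-1,\ \ S\varphi,\ \ N\Big[S-\frac{S\varphi\otimes S\varphi}{\langle\varphi,S\varphi\rangle}\Big]\Big)\in\mathcal Y:=\mathsf H_0\times\mathsf H_0\times\mathcal Z .
$$
Here $\mathcal Z$ consists of the symmetric kernels in $\mathsf H\otimes\mathsf H$ that annihilate $1$ and $\varphi$. The value of $\Psi_N$ determines $\rho$.

Set
$$
\bar u=wu_++(1-w)u_-,\qquad\sigma=\sqrt{w(1-w)}\,(u_+-u_-),\qquad\Pi f=f-\sigma\,\frac{\langle\varphi,f\rangle}{\langle\varphi,\sigma\rangle}.
$$
Shrink $\mathcal B$ so that $\langle\varphi,\sigma\rangle\ge m/2$. Insert (5.2) into the Schur complement and expand to first order in $1/N$. This shows that $\Psi_N$ converges in $\mathcal Y$, uniformly in $(W,w)$, to the smooth map
$$
\Psi(W,w)=\big(\bar u-1,\ \langle\varphi,\sigma\rangle\sigma,\ \Pi\bar Q\Pi^*\big).
$$

**Lemma 5.3.** *The derivative $D=\partial_W\Psi(W_0,\frac12)$ is an isomorphism from $\mathcal X$ onto $\mathcal Y$.*

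This is also proved in Appendix A.2.

**Proof of Theorem 5.1.** *Matching.* Let $\mathcal B_\eta\subset\mathcal B$ be the closed ball of radius $\eta$ about $W_0$, and put $w=\frac12+\eta^2$. On $\mathcal B_\eta$, define
$$
\Theta(W)=W-D^{-1}\big[\Psi_N(W,w)-\Psi_N(W_0,\tfrac12)\big].
$$
Taylor's formula for $\Psi$ gives $\|\Theta(W)-W_0\|\le C\eta^2+o(1)$. Fix a small $\eta$. Then $\Theta$ maps $\mathcal B_\eta$ into itself for all large $N$.

For fixed $N$, the map $\Theta$ is weakly continuous on $\mathcal B_\eta$. Indeed, a weakly convergent sequence of kernels converges uniformly. The components of $\Psi_N$ then converge uniformly and stay bounded in $\mathcal Y$, so they converge weakly. The Schauder–Tychonoff theorem gives a fixed point $W_N$, that is,
$$
\Psi_N(W_N,w)=\Psi_N(W_0,\tfrac12). \tag{5.3}
$$
Consider the two models
$$
\big(W_0,\ \tfrac12P^+_{W_0}+\tfrac12P^-_{W_0}\big),\qquad\big(W_N,\ wP^+_{W_N}+(1-w)P^-_{W_N}\big).
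$$
Their potentials lie in a fixed ball $\mathcal W_{B_0}$. Their pair marginals agree at time zero by (5.3). By Lemma 5.2(ii), they differ by at most $Cte^{-c_1N}$ at time $t$.

*Separation.* Put $g=\tanh(\theta\varphi)$ and $u_a=\frac12(u_+^0+u_-^0)(1+ag)$, so that $u^0_\pm=u_{\pm1}$. The first two components of (5.3) show that $u_\pm(W_N)\to u_{a_\pm}$ in $\mathsf H$, where
$$
a_+=\sqrt{(1-w)/w},\qquad a_-=-\sqrt{w/(1-w)} .
$$
The four numbers $\pm1,a_\pm$ are distinct. The corresponding densities are positive by (5.1).

Let $U\in\mathcal W_B$ and $W\in\mathcal B$. Under $u_\pm^{\otimes N}$, the difference $F_{U-W}^1(x)-F_{U-W}[u_\pm](x_1)$ is bounded by $CB$ and has second moment at most $CB^2/N$. Also $F_W[u_\pm]=-\nabla\log u_\pm$ by (5.1). Lemma 5.2(i) and Hölder's inequality give
$$
\mathbb E_{P^\pm_W}|F^1_{U-W}|^2=\int\big|F_U[u_\pm]+\nabla\log u_\pm\big|^2u_\pm\,dx+o(1),
$$
uniformly in $U$ and $W$. Since $F_U[u_a]+\nabla\log(u^0_++u^0_-)$ is affine in $a$, Lemma 4.3 yields
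$$
\mathbb E_{P_0}|F^1_{U-W_0}|^2+\mathbb E_{P_0'}|F^1_{U-W_N}|^2\ge\gamma\qquad\text{for }N\ge N_*(B), \tag{5.4}
$$
with $\gamma>0$ independent of $B$.

*Conclusion.* Taking $U=W_0$ in (5.4) gives $\sup|\nabla_1(W_0-W_N)|\ge\sqrt\gamma$. The uniform $C^2$ bound on $\mathcal B$ turns this into a lower bound in $L^1$.

Now take $c<c_1/2$ small, and let $MT\le e^{cN}$. By Lemma 5.2(ii), the left side of (5.4) changes by $o(1)$ during $[0,T]$, and the pair marginals stay within $1/(2M)$. Lemma 4.2 gives the bound on $\mathcal R_2$. The same two-point argument, with the triangle inequality in $L^1$ in place of (4.1), gives the last assertion. ∎

## 6 Conclusion

For mean-field gradient systems on the torus with an unknown initial law and one snapshot per copy, there are two different thresholds. In a finite system, $k$ particles identify a $k$-body potential. Learning the forces uniformly in the system size takes exactly $2k-1$ particles, which is the number that the self-test loss uses.

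The lower bounds are worst-case statements, and particular initial laws may allow learning from fewer particles. We have proved the bound $e^{cN}$ for bounded potentials only when $k=2$ and the kernel is a general symmetric function. We do not know whether it holds for $k\ge3$ with $n=2k-2$, or for translation-invariant kernels. We also make no claim that the exponents in Theorem 2.2(b) are optimal.

## A Proofs and derivations

### A.1 Proofs for Section 2

**Proof of Lemma 2.3.** Fix $t\in[T/2,T]$.

*Step 1: resampling a few particles.* Let $X^I$ be $X_t$ with the particles in a set $I$, $|I|\le k$, replaced by independent uniform points. We claim that, for bounded $G$,
$$
\mathbb E|G(X^I)|\le C_{B,T}\big(\mathbb E|G(X_t)|^2\big)^{1/2}. \tag{A.1}
$$
We use the coupling behind Wang's shift Harnack inequality [18].

Let $h\in[-\pi,\pi]^{dN}$ be supported on $I$, and put $\tilde X_r=X_r+(r/t)h$. This process solves (1.1) with $d\omega$ replaced by $d\omega+\vartheta\,dr$, where
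$$
\vartheta_r=(2\nu)^{-1/2}\big[F_W(\tilde X_r)-F_W(X_r)+h/t\big].
$$
The components of $\vartheta$ in $I$ are bounded by $C(B+T^{-1})$, and the others by $CB/N$. So $|\vartheta|\le C_{B,T}$.

Let $Z$ be the Girsanov density under which $\tilde X$ has the law of $X$. Then $\mathbb EZ^{-1}\le\exp(T\sup|\vartheta|^2)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E|G(X_t+h)|\le\big(\mathbb E|G(X_t)|^2\big)^{1/2}\big(\mathbb EZ^{-1}\big)^{1/2}.
$$
Averaging over $h$ proves (A.1).

*Step 2: recovering the kernel from the force.* Let $y_1,\dots,y_k$ be independent uniform points, independent of $X_t$. For distinct $i_2,\dots,i_k\in\{2,\dots,N\}$, multilinearity gives
$$
\nabla_1U(y_1,\dots,y_k)=\sum_{A\subset\{2,\dots,k\}}\Big\langle\nabla_1U(y_1,\cdot),\ \bigotimes_{j\in A}\big(\delta_{y_j}-\delta_{X_t^{i_j}}\big)\otimes\bigotimes_{j\notin A}\delta_{X_t^{i_j}}\Big\rangle .
$$
Average this identity over all choices of the indices.

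Fix $A$ and $(i_j)_{j\in A}$. Replace $X^1_t$ by $y_1$, and take the mixed difference of $F_U^1$ under the replacements $X_t^{i_j}\to y_j$, $j\in A$. Only the sets $J\supset\{i_j:j\in A\}$ contribute. So this mixed difference equals the average of the $A$-term over the remaining indices, multiplied by
$$
\binom{N-1-|A|}{k-1-|A|}\Big/\binom{N-1}{k-1}\ \ge\ N^{1-k}.
$$
The mixed difference is a signed sum of $2^{|A|}$ terms, each covered by (A.1). Hence
$$
\|\nabla_1U\|_{L^1}\le C_{B,T}N^{k-1}\big(\mathbb E|F_U^1(X_t)|^2\big)^{1/2}.
$$
Square and average over $t\in[T/2,T]$. ∎

**Proof of Theorem 2.2(c).** Choose $\theta\in(0,1]$ such that $W=\frac{\theta}{k-1}\sum_{j<l\le k}\cos(x_j-x_l)$ lies in $\mathcal W_B$. Then
$$
H_W=\frac{\theta}{2(N-1)}\Big(\Big|\sum_je^{ix_j}\Big|^2-N\Big)\ge-1,\qquad\int H_W\,dx=0 .
$$
So the normalizing constant of $\pi_W$ lies in $[1,C]$. We compare the stationary models $(W,\pi_W)$ and $(0,dx)$.

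Put $z=\frac1{N-1}\sum_{j>n}e^{ix_j}$, and let $H'$ be the interaction energy of the particles $j>n$. Then
$$
H_W=H'+\theta\operatorname{Re}\Big(\bar z\sum_{j\le n}e^{ix_j}\Big)+O_n(1/N).
$$
The probability measure proportional to $e^{-H'/\nu}$ is rotation invariant and has density at most $C$. Under it, $\mathbb Ez=0$ and $\mathbb E|z|^2\le C/N$. A second-order expansion in $z$ shows that the $n$-particle density of $\pi_W$ is $1+O_n(1/N)$ uniformly. Its relative entropy with respect to $dx$ is therefore at most $C_nN^{-2}$.

The left side of (4.1) is at least $c\int|F^1_W|^2\min(1,e^{-H_W/\nu})\,dx$. Under $dx$, the pair $(\sqrt N F_W^1,H_W)$ converges in law by the central limit theorem, and the first limit is not identically zero. By Fatou's lemma, the integral is at least $c_B/N$ for large $N$. Apply Lemma 4.2 with $N=\lceil C_{n,B}\sqrt M\rceil$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 5.2.** Gaussian fluctuations about a nondegenerate phase are classical [1]. We give the argument because we need uniformity in $W$ and convergence in a strong norm. We treat the plus sign and write $u=u_+(W)$.

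Let $\tilde W(x,y)=W(x,y)-Wu(x)-Wu(y)+\langle u,Wu\rangle$. By (5.1),
$$
e^{-H_W}\ \propto\ \prod_iu(x_i)\,\exp\Big(-\frac1{N-1}\sum_{i<j}\tilde W(x_i,x_j)\Big). \tag{A.2}
$$
Let $\mathbb E_u$ denote expectation for independent $x_j\sim u$. Separate the first two particles from the rest by setting
$$
\xi=\frac{\sum_{j\ge3}(\delta_{x_j}-u)}{\sqrt{N-2}},\qquad m'=\frac{\sum_{j\ge3}\varphi(x_j)}{N-2},\qquad H'=\frac{\sum_{3\le i<j}\tilde W(x_i,x_j)}{N-1}.
$$
Then
$$
H'=\frac{N-2}{2(N-1)}\Big[\langle W,\xi\otimes\xi\rangle-\frac1{N-2}\sum_{j\ge3}\tilde W(x_j,x_j)\Big]. \tag{A.3}
$$

*Step 1: integrability.* Let $\varepsilon$ be the radius of $\mathcal B$, and let $\|\xi\|$ be the norm in the dual space $\mathsf H^*$. By (A.3),
$$
-H'\le\tfrac\beta2\langle\varphi,\xi\rangle^2+\varepsilon\|\xi\|^2+C .
$$
Choose $\delta$ and then $\varepsilon$ so small that, on $\mathcal B$, we have $|\langle\varphi,u\rangle-m|\le\delta/4$ and $\operatorname{Var}_u(\varphi)+3\delta\le v$ for a fixed $v<1/\beta$.

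Let $A=\{|m'-m|\le3\delta\}$. Bernstein's inequality and Hoeffding's inequality in Hilbert space [15, Theorem 3.5] give, for all $y>0$,
$$
\mathbb P_u\big(A\cap\{|\langle\varphi,\xi\rangle|\ge y\}\big)\le2e^{-y^2/(2v)},\qquad\mathbb P_u(\|\xi\|\ge y)\le2e^{-cy^2}.
$$
After decreasing $\varepsilon$, Hölder's inequality gives $\mathbb E_u[1_Ae^{-pH'}]\le C$ for some $p>1$.

For large $N$, with probability at least $1/2$ we have $|H'|\le C$ and $|m'-m|\le\delta/2$. This bounds the normalizing constants from below. The terms in the exponent of (A.2) that involve $x_1$ or $x_2$ have a bounded sum, and $|\frac1N\sum_i\varphi(x_i)-m'|\le4/N$. This proves (i).

The event $A'=\{\delta/2\le|m'-m|\le3\delta\}$ has $\mathbb P_u$-probability at most $2e^{-cN}$. Hence
$$
\mathbb E_u[1_{A'}e^{-H'}]\le Ce^{-c_1N}. \tag{A.4}
$$
The function $\mathcal L\big[\chi(\frac1N\sum_i\varphi(x_i)-m)\big]$ is bounded uniformly in $N$ and vanishes outside $A'$. Lemma 4.4 now gives (ii).

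*Step 2: fluctuations.* Let $\tilde{\mathbb E}$ be $\mathbb E_u$ reweighted by $\chi(m'-m)e^{-H'}$ and normalized. By Step 1, each moment of $\|\xi\|$ is bounded under $\tilde{\mathbb E}$. We claim that the covariance of $\xi$ under $\tilde{\mathbb E}$ is $K(W)+o(1)$ in $\mathsf H^*\otimes\mathsf H^*$, uniformly on $\mathcal B$.

The ball $\mathcal B$ is compact in $H^1\otimes H^1$. For small $\varepsilon$, the maps $u(W)$ and $K(W)$ are continuous in that norm, because the implicit function theorem applies there as well. So it suffices to consider a sequence of kernels converging in $H^1\otimes H^1$ to some $W\in\mathcal B$.

Along such a sequence, the central limit theorem shows that, under $\mathbb E_u$, $\xi$ converges in law in $H^{-1}$ to a centered Gaussian with covariance $\Gamma$. The diagonal average in (A.3) tends to a constant in probability, and $\chi(m'-m)$ tends to one. Step 1 provides uniform integrability.

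Thus the law of $\xi$ under $\tilde{\mathbb E}$ converges, together with its second moments, to this Gaussian tilted by $\exp(-\frac12\langle W,\xi\otimes\xi\rangle)$. The tilted law is centered and has covariance $(I+\Gamma W)^{-1}\Gamma=K$. The claim follows.

*Step 3: the pair density.* Put $h=\frac{\sqrt{N-2}}{N-1}\tilde W\xi$, so that $\|h\|_{\mathsf H}\le C\min(1,\|\xi\|/\sqrt N)$.

As a function of $(x_1,x_2)$, the difference between $\chi(\frac1N\sum_i\varphi(x_i)-m)$ and $\chi(m'-m)$ is bounded in $\mathsf H\otimes\mathsf H$, and it vanishes outside $A'$. By (A.2) and (A.4),
$$
\rho_+=Z^{-1}(u\otimes u)\,e^{-\tilde W/(N-1)}\ \tilde{\mathbb E}[e^{-h}\otimes e^{-h}]+O(e^{-c_1N})
$$
in $\mathsf H\otimes\mathsf H$. Here the products and exponentials are pointwise, and $Z\to1$.

Since $e^{-h}=1-h+O(\|h\|^2_{\mathsf H})$, Step 2 shows that the covariance of $e^{-h}$ is $N^{-1}(\tilde WK\tilde W+o(1))$. Moreover, the pointwise product of $u\otimes u$ with $-\tilde W+\tilde WK\tilde W$ equals $Q$. Set $f=Z^{-1/2}u\,\tilde{\mathbb E}e^{-h}$. Then $f\to u$ in $\mathsf H$, and
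$$
\rho_+=f\otimes f+N^{-1}(Q+o(1)).
$$
Since $Q1=0$, integrating in both variables gives $\int f=1+o(1/N)$. Integrating in one variable then gives $r_+=f+o(1/N)$. This proves (iii). ∎

**Proof of Lemma 5.3.** All quantities are evaluated at $(W_0,\frac12)$. Adding a constant to $W$ does not change $\Psi$, so we may work with symmetric kernels modulo constants. We have
$$
K_\pm=\Gamma_\pm+\kappa\,\Gamma_\pm\varphi\otimes\Gamma_\pm\varphi,\qquad\kappa=\frac{\beta}{1-\beta\Lambda''(\theta)}>0 . \tag{A.5}
$$
Each $K_\pm$ maps $\mathsf H$ onto $\mathsf H_0$, and its kernel consists of the constants.

*Step 1: the first two components.* Since $\langle\varphi,\sigma\rangle=m>0$, the map $(u_+,u_-)\mapsto(\bar u,\langle\varphi,\sigma\rangle\sigma)$ has an invertible derivative on $\mathsf H_0^2$. So prescribing the first two components of $DU$ amounts to prescribing $f_\pm=Uu_\pm\in\mathsf H$ modulo constants.

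Any such pair can be attained. Adjust the constants so that $\langle f_+,u_-\rangle=\langle f_-,u_+\rangle$, choose smooth $e_\pm$ with $\langle e_a,u_b\rangle=\delta_{ab}$, and take
$$
U=\sum_a(f_a\otimes e_a+e_a\otimes f_a)-\sum_{a,b}\langle f_a,u_b\rangle\,e_a\otimes e_b .
$$

If the first two components of $DU$ vanish, then $Uu_+$ and $Uu_-$ are constants, and they are equal by symmetry. After subtracting this constant, $U\in\mathsf E\otimes\mathsf E$, where
$$
\mathsf E=\{f\in L^2:\langle f,u_+\rangle=\langle f,u_-\rangle=0\}.
$$
In such a direction the derivatives of $u_\pm$, $\Gamma_\pm$ and $\Pi$ vanish, and the derivative of $K_\pm$ is $-K_\pm UK_\pm$. The third component of $DU$ is therefore $-\mathcal TU$, where
$$
\mathcal T=\tfrac12\sum_\pm A_\pm\otimes A_\pm,\qquad A_\pm=\Pi K_\pm .
$$
It remains to show that, for each $Y\in\mathcal Z$, the equation $\mathcal TU=Y$ has a unique solution in $\mathsf E\otimes\mathsf E$, and that this solution is symmetric and lies in $\mathsf H\otimes\mathsf H$.

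*Step 2: solvability in $L^2$.* For $f\in\mathsf E$ we have $\Pi^*f=f$. So the compression of $A_\pm$ to $\mathsf E$ is that of the symmetric operator $K_\pm$. By (A.5), it satisfies
$$
\langle f,A_\pm f\rangle\ge\int f^2u_\pm\ge c\|f\|_{L^2}^2 .
$$
Thus $\mathcal T$ is coercive on $\mathsf E\otimes\mathsf E$. By the Lax–Milgram theorem, there is a unique $U\in\mathsf E\otimes\mathsf E$ for which $\mathcal TU-Y$ is orthogonal to $\mathsf E\otimes\mathsf E$. It is symmetric by uniqueness.

The kernel $\mathcal TU-Y$ also annihilates $1$ and $\varphi$ in each variable. Since $\langle\varphi,u_\pm\rangle=\pm m$, we have $L^2=\mathsf E\oplus\operatorname{span}\{1,\varphi\}$. Hence $\mathcal TU=Y$.

*Step 3: regularity.* Each $A_\pm$ is multiplication by $u_\pm$ plus a finite-rank operator with a smooth kernel. Expanding $\mathcal TU=Y$ in the second variable gives
$$
\tfrac12\sum_\pm u_\pm(y)\,A_\pm U(\cdot,y)=Y(\cdot,y)+\sum_ib_i(y)f_i ,
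$$
where the last sum is finite, the $b_i$ are smooth, and $f_i\in L^2$.

The compression of $\frac12\sum_\pm u_\pm(y)A_\pm$ to $\mathsf E$ is uniformly coercive and smooth in $y$. Inverting it shows that $y\mapsto U(\cdot,y)$ lies in $H^s(\mathbb T;L^2)$. By symmetry, $Uf\in\mathsf H$ for every $f\in L^2$.

Now expand in both variables. The kernel $Y$ equals $\frac12\sum_\pm u_\pm(x)u_\pm(y)\,U(x,y)$ plus finitely many tensor products of functions in $\mathsf H$. The multiplier of $U$ is smooth and positive, so $U\in\mathsf H\otimes\mathsf H$.

Thus $D$ is bounded and bijective, and hence an isomorphism. ∎
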